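\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem*{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}{\mathbf{m}'}
\newcommand{\jump}{\mathbf{0}'}
\newcommand{\Play}{\mathrm{Play}}

\title{Complexity of majorants\\ with a given number of errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How complex must a total computable function be to exceed, from input $N$ on, every total computable function of Kolmogorov complexity at most $n$? Shen answered this for $N=0$ and for $N\to\infty$. We answer it for every $N$: for large $n$ the minimal complexity is $\Theta(n+m2^{n-m})$, where $2^{1-m}$ is the a priori probability of $[N,\infty)$ given $n$ and the halting oracle. The same holds if $N$ errors are allowed at arbitrary places. A more precise formula contains both of Shen's bounds. It also covers randomized algorithms, and majorants that may ignore $\varepsilon2^n$ functions, for $\varepsilon$ below a positive constant.
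\end{abstract}

Following Schnorr~\cite{schnorr}, we measure the (plain) complexity of a computable function by the length of its shortest binary program. The programming language is fixed and optimal: any other language shortens the shortest programs by at most a constant. Arguments and values of functions are natural numbers, and logarithms are binary.

Milovanov asked how complex a total computable function $g$ has to be if it lies above all total computable functions $f$ of complexity at most $n$. Shen~\cite{shen} proved that the answer is $2^{n+O(1)}$ if $g(k)>f(k)$ is required for all $k$, and $n+O(1)$ if it is required only for large $k$. These answers are exponentially far apart, and the second one does not say how many inputs have to be given up. \emph{How does the complexity depend on the number of errors that we allow?}

An \emph{error} of $g$ against $f$ is an input $k$ with $g(k)\le f(k)$. Besides errors, we allow $g$ to ignore some functions altogether. Fix integers $n,N\ge0$ and a real $\varepsilon\in[0,1]$. A total function $g$ is called
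\begin{itemize}
\item a \emph{strict majorant} if, for all but at most $\varepsilon2^n$ total computable functions $f$ of complexity at most $n$, all errors of $g$ against $f$ are smaller than $N$;
\item a \emph{loose majorant} if, for all but at most $\varepsilon2^n$ such functions $f$, it makes at most $N$ errors against $f$. The places of the errors may depend on $f$.
\end{itemize}
Every strict majorant is a loose one.

Let $\m(t\mid n)$ be the conditional a priori probability relative to the halting oracle $\jump$ (see~\cite{suv}). It is the largest, up to a constant factor, of the non-negative functions that are lower semicomputable with this oracle and have sum over $t$ at most $1$ for each $n$. Put
\[
\tau=\tau(n,N)=\sum_{t\ge N}\m(t\mid n),\qquad
\ell=\log\frac{2}{\max(\tau,\varepsilon)},\qquad
F(y)=y+\lfloor 2^y\tau\rfloor\,\ell .
\]
Thus $0<\tau\le1$, $\ell\ge1$, and $F$ is an increasing function determined by $n,N,\varepsilon$. The answer to our question is $F(n+O(1))$.

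\begin{theorem}
Each of the following statements holds, with a sufficiently large integer constant $c$, for all $n,N\ge0$ and all $\varepsilon\in[0,2^{-c}]$.
\begin{itemize}
\item Some computable strict majorant has complexity at most $F(n+c)$.
\item Every computable loose majorant has complexity at least $F(n-c)$.
\item Fix a randomized algorithm that gets $n$ and prints a finite or infinite sequence $g(0),g(1),\ldots$ It prints a loose majorant with probability at most $2^{-F(n-c)}$; here $c$ depends on the algorithm.
\item One such algorithm prints a strict majorant with probability at least $2^{-F(n+c)}$.
\end{itemize}
\end{theorem}

For $N=0$ we have $\tau=\Omega(1)$, so $F(n\pm c)=2^{n+O(1)}$ for large $n$. As $N\to\infty$ we have $\tau\to0$, so eventually $F(n\pm c)=n\pm c$. With $\varepsilon=0$ these are the two parts of Shen's theorem. We see that both of his lower bounds survive if the majorant may ignore $2^{n-c}$ functions of its choice, and that randomization does not help in either case.

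The intermediate values can be expressed on the busy beaver scale. Let $B'(j)$ be the largest natural number whose plain complexity with oracle $\jump$ is at most $j$ (zero if there is none).

\begin{corollary}
Let $M(n,N)$ be the minimal complexity of a computable strict majorant for $\varepsilon=0$. There is a constant $c$ such that for all sufficiently large $n$:
\begin{itemize}
\item $M(n,N)=\Theta(n+m2^{n-m})$ for all $N$, where $m=\log(2/\tau(n,N))$;
\item $M(n,B'(n-d))=n\cdot2^{d+O(\log(d+2))}$ for $0\le d\le n$;
\item $M(n,N)=n+O(1)$ for $N\ge B'(n+c)$.
\end{itemize}
The same is true for loose majorants. The hidden constants do not depend on $n,N,d$.
\end{corollary}

We know of no earlier bounds for this problem other than those of~\cite{shen}. Two ideas come from that paper: a majorant can be computed from the number of total programs, and in a lower bound game one can keep a sequence unfinished until the opponent commits to his values. For the game method in general see~\cite{muchnik}. Our strategy also uses two familiar tools, multiplicative weights (as in~\cite{lw}) and the restarts of priority arguments. Tails of a priori probability were compared with busy beaver numbers by Andreev~\cite{andreev}; the function $\psi$ below relativizes a construction used there. The related count of long computations is in~\cite{bds}. For domination of all computable functions at once, thresholds and sets of errors were studied by Zhao~\cite{zhao}; the question there is the Turing degree of a majorant.

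\begin{proof}[Proof of the theorem]
We start with the first statement. Consider only programs of length at most $n$. Call a program \emph{late} if it is not total but halts on all inputs smaller than $N$. With oracle $\jump$ we can search for the first input on which a program does not halt, and put weight $2^{-n-1}$ on this input. The maximality of $\m$ then shows that there are at most
\[
v=\lfloor2^{n+c_0}\tau\rfloor
\]
late programs, for some integer constant $c_0\ge0$.

Let $Z$ be a set that contains all late programs and at most $\varepsilon2^n$ others. Let $T$ be the number of total programs outside $Z$. Define $g(k)$ as follows:
\begin{quote}
\emph{run the programs outside $Z$ until $T$ of them have halted on all inputs up to and including $k$, and return a number greater than their values at $k$.}
\end{quote}
This computation always ends. For $k\ge N$ the programs found are exactly the total ones outside $Z$, so $g$ is a strict majorant.

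We need a set $Z$ with a short description. If $v=0$, take $Z=\varnothing$. Otherwise let $b$ be the largest power of two (possibly $1$) with $v(b-1)\le\varepsilon2^n$. Number the programs by integers below $2^{n+1}$ and cut this range into $Q=2^{n+1}/b$ blocks of size $b$. Mark the blocks that contain late programs, and let $Z$ consist of the programs in the marked blocks. The maximality of $b$ gives $vb\ge2^{n-1}\varepsilon$, and also $vb\ge v\ge2^{n-1}\tau$. Hence $Q\le v2^h$ for $h=\lceil\ell\rceil+1$.

Write $v$, $h$ and $\log Q$ in unary. Then, for each of $v$ consecutive groups of $2^h$ block numbers, list its marked blocks, each as a digit $1$ followed by an $h$-bit offset, and end the list with $0$. This description is self-delimiting and has length $O(v\ell)$. Append $T$, written with exactly $n+1$ bits. From the resulting string we recover $n$, $b$, $Z$ and $T$. So in both cases $g$ has complexity at most $n+O(1)+O(v\ell)$. Since $2^j\lfloor y\rfloor\le\lfloor2^jy\rfloor$ for integer $j\ge0$, this is at most $F(n+c)$ for a large constant~$c$.

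\medskip
The main work is in the third statement; the other two will follow quickly. We use an infinite game with an integer parameter $L\ge1$. Alice builds $4L$ sequences $f_x$ of natural numbers, with \emph{labels} $x=0,\ldots,4L-1$. Bob builds one random sequence, that is, a family $g_\omega$ indexed by infinite sequences $\omega$ of fair coin tosses. All sequences are initially empty. The players move in turn and may append finitely many terms to their sequences. After each move $g_\omega$ must depend only on a finite prefix of $\omega$, of the same length for all $\omega$, so Bob's position is a finite table. Alice sees this table, but no particular $\omega$ is chosen during the game.

Before the game Bob announces a \emph{stake} $\lambda(\omega)$, a positive integer also given by a finite table. He has in addition $L$ integer \emph{counters} $z_0,\ldots,z_{L-1}$, initially zero, which he may increase at any move. They will tell Alice how far she has to go to get past $N$. Let $\rho$ be the least index of a counter that grows without bound, or $L$ if there is none.

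For integers $N,s,u\ge0$ let $W(N,s,u)$ be the set of all $\omega$ such that, in the limit,
\begin{itemize}
\item $g_\omega$ is infinite;
\item there are at most $s$ labels $x$ such that $f_x$ is infinite and $g_\omega$ makes more than $N$ errors against it;
\item $2\lambda(\omega)(s+u)\le L$.
\end{itemize}
Call the triple $(N,s,u)$ \emph{admissible} if $u=0$, or if $u<\rho$ and the final value of $z_{\rho-u-1}$ is at least $N$. \emph{Alice wins if for every admissible triple}
\begin{equation}\label{eq:win}
\E\bigl[\lambda^u\,\one_{W(N,s,u)}\bigr]\le 2/L .
\end{equation}
The factor $1/L$ will give the first term of $F$, and $\lambda^u$ the second. Note that one play must serve all triples: Alice's programs have no room for a description of $N$, $s$ or $u$.

\begin{lemma}
Alice has a winning strategy that is computable uniformly in $L$ and makes her sequences pairwise different.
\end{lemma}

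\begin{proof}[Proof of the lemma]
Alice first sets $f_x(0)=x$ for all $x$. Then she runs a recursive procedure $\Play(X,w,\theta,i)$. Here $X$ is a set of labels, the \emph{weight} $w(\omega)$ is a positive integer given by a finite table, $\theta$ is a rational number, and $0\le i\le L$. In the initial call $X$ contains all labels, $w=1$, $\theta=1$ and $i=0$.

The procedure goes through $X$ in cyclic order, again and again. For the current label $x$ it performs a \emph{trial} of four steps.
\begin{enumerate}
\item Choose an interval $[p,2p]$, where $p\ge1$, to the right of all intervals chosen so far in all calls. For each $\omega$ count the distinct labels that have \emph{caught} $\omega$ (see step~4) in the earlier trials of this very call. Put $w'(\omega)=\lambda(\omega)w(\omega)$ if there are at most $L/\lambda(\omega)$ of them, and $w'(\omega)=w(\omega)$ otherwise. The \emph{load} of the trial is
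\[
V=\E\bigl[w'\,\one_{\{g_\omega(2p)\text{ is already written}\}}\bigr].
\]
It is a rational number that can only grow with time.
\item As long as $V\le\theta-1/L$, run $\Play(X\setminus\{x\},w',\theta-1/L,i)$.
\item As long as $i<L$, $z_i\le p$ and $V\le\theta+1/L$, run $\Play(X\setminus\{x\},w',\theta+1/L,i+1)$.
\item Extend $f_x$ up to position $2p$ inclusive, using a number greater than everything Bob has written. We say that $x$ \emph{catches} those $\omega$ for which $g_\omega(2p)$ is written at this moment. The trial is now \emph{complete}.
\end{enumerate}
Step 2 or 3 is skipped if its condition is false from the start. After each move of Bob, Alice aborts every subcall whose condition has become false, together with all calls nested in it; their unfinished trials are dropped. Then the innermost remaining call proceeds to its next step. This strategy is computable.

No subcall touches $f_x$ during the trial, so all values of $f_x$ on $[p,2p]$ are written at step~4. Therefore, if $x$ catches $\omega$, then $g_\omega$ makes at least $p+1$ errors against $f_x$.

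Alice does not run out of labels. A call of depth $j$ (the initial call has depth $0$) has $|X|=4L-j$ and $\theta=1+(2i-j)/L$. A subcall is made only if its $\theta$ is at least the current load of the calling trial, so $\theta\ge0$. Since $i\le L$, we get $j\le3L$ and $|X|\ge L$.

Consequently, the calls that are never aborted form a finite chain $C_0,\ldots,C_r$. For $j<r$ the call $C_j$ stays forever at step 2 or 3 of its last trial; let $x_j$ and $[p_j,2p_j]$ be the label and the interval of that trial. All subcalls of $C_r$ are aborted, so $C_r$ completes infinitely many trials. From now on $(X,w,\theta,i)$ are the parameters of $C_r$. All $f_x$ with $x\in X$ are infinite. Let $A$ be the set of $\omega$ for which $g_\omega(2p_{r-1})$ is eventually written (all $\omega$ if $r=0$). As $C_r$ is never aborted, monotone convergence gives $\E[w\one_A]\le\theta$.

Fix an admissible triple and write $W=W(N,s,u)$; note that $W\subseteq A$. We prove that $\E[w\one_W]\le2/L$ and that $w\ge\lambda^u$ on $W$. Together these give~\eqref{eq:win}.

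Consider trial number $t$ of $C_r$. Let $Y_t(\omega)$ be its weight $w'(\omega)$ if $\omega$ is caught in this trial, and $0$ otherwise. Then $\E Y_t$ is the load at the moment of completion. Put
\[
Y(\omega)=\limsup_{J\to\infty}\frac1J\sum_{t=1}^JY_t(\omega).
\]
We claim that $Y\le w\one_A-\frac12w\one_W$. Outside $A$ nothing is caught by $C_r$, so $Y=0$ there. For $\omega\in A$ there are two cases.
\begin{itemize}
\item More than $L/\lambda$ distinct labels catch $\omega$ in $C_r$. Then $w'(\omega)=w(\omega)$ from some trial on, so $Y\le w$.
\item At most $L/\lambda$ labels do. The order is cyclic and $|X|\ge L$, so the trials that catch $\omega$ have upper density at most $1/\lambda$. Since $Y_t\le\lambda w$, again $Y\le w$.
\end{itemize}
If $\omega\in W$, then at most $s$ labels catch it in the trials of $C_r$ with $p\ge N$, and these are all trials but finitely many. Hence $Y\le\lambda ws/L\le w/2$ on $W$, and the claim follows. The functions $Y_t$ are uniformly bounded, so the reverse Fatou lemma yields
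\begin{equation}\label{eq:average}
\limsup_{J\to\infty}\frac1J\sum_{t=1}^J\E Y_t\ \le\ \E Y\ \le\ \theta-\tfrac12\,\E[w\one_W].
\end{equation}
Every complete trial has got past step~2, so $\E Y_t>\theta-1/L$ for all $t$. Thus $\E[w\one_W]\le2/L$.

Next we show that $i=\rho$. Each of $z_0,\ldots,z_{i-1}$ is watched forever at step~3 by one of the calls $C_0,\ldots,C_{r-1}$, in order of increasing depth. So these counters are bounded. Suppose that $i<L$ and $z_i$ is bounded too. Then $z_i\le p$ holds throughout all but finitely many trials of $C_r$. Such a trial can get past step~3 only because its load exceeds $\theta+1/L$. This contradicts~\eqref{eq:average}.

Finally we estimate $w$ on $W$. For $u=0$ there is nothing to prove. For $u\ge1$ let $C_j$ be the call that watches $z_{\rho-u-1}$ forever. By admissibility $p_j\ge N$. The counters $z_{\rho-u},\ldots,z_{\rho-1}$ are watched forever by $u$ deeper calls, so $j<r-u$. Hence the calls $C_{r-u},\ldots,C_{r-1}$ started after $p_j$ was chosen, and all their trials have $p\ge N$. Their labels belong to $X\cup\{x_{r-u},\ldots,x_{r-1}\}$. In these calls a given $\omega\in W$ is caught by at most $s$ labels from $X$, and therefore by at most $s+u\le L/\lambda(\omega)$ labels in all. So each of these $u$ calls multiplies the weight of $\omega$ by $\lambda(\omega)$ in its last trial. No call decreases weights, so $w(\omega)\ge\lambda(\omega)^u$.
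\end{proof}

To apply the lemma we need suitable counters. Choose non-negative rational approximations $\mu_j(t\mid n)$, computable with oracle $\jump$, that increase to $\m(t\mid n)$ as $j\to\infty$ and vanish for $t\ge j$. For $0\le i<L$ put
\[
\psi(n,L,i)=\min\Bigl\{j:\ \sum_t\mu_j(t\mid n)>i/L\Bigr\}.
\]
This is a partial $\jump$-computable function. It is defined exactly when $i<LS$, where $S=\tau(n,0)$. For $j\le N$ the sum is at most $S-\tau$, so
\begin{equation}\label{eq:psi}
\psi(n,L,i)>N\quad\text{for}\quad L(S-\tau)\le i<LS.
\end{equation}
This range includes the last $\lfloor L\tau\rfloor$ indices $i$ at which $\psi(n,L,i)$ is defined.

The graph of $\psi$ is a $\Sigma_2$ set, so $\psi(n,L,i)=y$ is equivalent to $\exists a\,\forall b\,H(n,L,i,y,a,b)$ for a decidable predicate $H$. At move $t$ let $z_i$ be the least $z\le t$ such that some pair $y,a\le z$ satisfies $H$ for all $b\le t$; if there is no such $z$, let $z_i=t$. This counter is computable and non-decreasing. If $\psi(n,L,i)$ is defined, the counter is bounded. Conversely, if it has a final value $z$, then one of the finitely many pairs $y,a\le z$ works for all $b$, so $\psi(n,L,i)$ is defined and is at most $z$. Hence $\rho=\lceil LS\rceil$, and by~\eqref{eq:psi} the triple $(N,s,u)$ is admissible whenever $u+1\le\lfloor L\tau\rfloor$.

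Now fix a randomized algorithm. Let $L=2^{n-c_1}$, where $n\ge c_1$ and the constant $c_1$ is chosen below. Bob uses the counters just described. His stake is $2^j$, where $j$ is the number of leading zeros among the first $n$ bits of $\omega$. He produces $g_\omega$ by running the algorithm on input $n$, one step per move, with the remaining bits of $\omega$ as coin tosses. Thus the stake is independent of $g_\omega$, and equals $2^j$ with probability at least $2^{-j-1}$ for $0\le j\le n$.

Let Alice follow the lemma. The whole play is computable from $n$ and $c_1$. So $f_x$ is determined by a self-delimiting description of $c_1$ followed by $x$, written with exactly $n-c_1+2$ bits. Its complexity is at most $n-c_1+O(\log(c_1+2))$, and we fix $c_1$ so that this is at most $n$. Alice's sequences are different, so every loose majorant satisfies the first two conditions in the definition of $W(N,s,u)$ with $s=\lfloor\varepsilon2^n\rfloor$.

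Put $c=2c_1+10$ and $q=\lfloor2^{n-c}\tau\rfloor$, and let $P$ be the probability of printing a loose majorant. We may assume that $n\ge c$, since otherwise $F(n-c)<0$. It is enough to show that
\begin{equation}\label{eq:prob}
P\le(4/L)\,2^{-q\ell}.
\end{equation}
If $q=0$, take $u=0$ and keep in~\eqref{eq:win} only those $\omega$ that have stake $1$. As $2s\le L$, we get $P/2\le2/L$, as required.

If $q\ge1$, take $u=2q+1$ and $\lambda_0=2^{\lceil\ell/2\rceil}$. The triple is admissible because $u+1\le4q\le\lfloor L\tau\rfloor$. Let $\delta=\max(\tau,\varepsilon)$; then $\lambda_0\le3/\sqrt\delta$. Both $\varepsilon$ and $2^{-c}\tau$ are at most $\min(2^{-c},\delta)\le2^{-c/2}\sqrt\delta$. Therefore
\[
2\lambda_0(s+u)\le\frac6{\sqrt\delta}\cdot2^n(\varepsilon+3\cdot2^{-c}\tau)\le24\cdot2^{n-c/2}\le L.
\]
In particular $\lambda_0\le2^n$, so the stake equals $\lambda_0$ with probability at least $1/(2\lambda_0)$. Keeping only this stake in~\eqref{eq:win}, we get $P\lambda_0^{2q}/2\le2/L$. This implies~\eqref{eq:prob} and proves the third statement.

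\medskip
For the second and fourth statements consider the following algorithm. It picks an integer $e\in\mathbb Z$, each $e$ with probability $\Omega(2^{-|e|/2})$. If $n+e\ge0$, it picks a uniformly random program of length $n+e$ and prints its successive values. A total function of complexity $n+e$ is printed with probability $\Omega(2^{-n-e-|e|/2})$. If this function is a loose majorant, the third statement gives
\[
e+|e|/2\ \ge\ \lfloor2^{n-c}\tau\rfloor\ell-O(1).
\]
For either sign of $e$ it follows that
\[
e\ \ge\ \tfrac12\lfloor2^{n-c}\tau\rfloor\ell-O(1)\ \ge\ \lfloor2^{n-c-1}\tau\rfloor\ell-O(1),
\]
which is the second statement with a larger $c$. On the other hand, the strict majorant from the first statement has $e+|e|/2\le2c+\lfloor2^{n+c+1}\tau\rfloor\ell$. This gives the fourth statement, again with a larger $c$.
\end{proof}

\begin{proof}[Proof of the corollary]
For $\varepsilon=0$ we have $\ell=m$ and $\tau=2^{1-m}$, so $F(n+c)=O(n+m2^{n-m})$. If $2^{n-c}\tau\ge1$, rounding down loses at most a factor of two, and $F(n-c)=\Omega(n+m2^{n-m})$. Otherwise $m>n-c$, so $m2^{n-m}=O(n)$, and the same bound follows from $F(n-c)=n-c$. This proves the first claim.

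Suppose that $\tau\ge2^{-j}$ for an integer $j\ge0$. By~\eqref{eq:psi} some value $\psi(n,2^j,i)$ is defined and exceeds $N$. With oracle $\jump$ it is determined by a self-delimiting description of $n-j$ followed by the $j$-bit string $i$. Hence
\begin{equation}\label{eq:bb}
\tau\ge2^{-j}\quad\Longrightarrow\quad N<B'\bigl(j+O(\log(|n-j|+2))\bigr).
\end{equation}
Take $j=n+c$, with $c$ from the theorem. For a large constant $c'$ and all $N\ge B'(n+c')$ we get $\tau<2^{-n-c}$, so $F(n\pm c)=n\pm c$. This is the third claim.

For the second claim let $N=B'(n-d)$ and $j=\lceil\log(1/\tau)\rceil$. By~\eqref{eq:bb} we have $n-j<d+O(\log(|n-j|+2))$, whence $n-m\le d+O(\log(d+2))$. For the opposite bound assign, for every $d\le n$, the weight $2^{-(n-d+1)}/((d+1)(d+2))$ to every number of $\jump$-complexity at most $n-d$, and add these weights. Their total is at most $1$, so the maximality of $\m$ gives $\tau=\Omega(2^{d-n}/(d+2)^2)$. (If there are no such numbers, then $N=0$ and $\tau=\Omega(1)$.) Thus
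\[
n-m=d+O(\log(d+2)).
\]
It follows that $m=O(n)$ and, as $m\ge1$, that $n=O(m(d+2))$. Substituting these estimates into the first claim gives $M(n,N)=n\cdot2^{d+O(\log(d+2))}$. We used only the bounds of the theorem, so everything applies to loose majorants as well.
\end{proof}

\begin{thebibliography}{9}

\bibitem{schnorr}
C.\,P.~Schnorr, Optimal enumerations and optimal G\"odel numberings, \emph{Mathematical Systems Theory}, \textbf{8}(2), 182--191.

\bibitem{shen}
A.~Shen, \emph{Complexity of majorants}, arXiv:2004.02844 (2020).

\bibitem{suv}
A.~Shen, V.\,A.~Uspensky, N.~Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

\bibitem{muchnik}
An.\,A.~Muchnik, I.~Mezhirov, A.~Shen, N.~Vereshchagin, \emph{Game interpretation of Kolmogorov complexity}, arXiv:1003.4712 (2010).

\bibitem{lw}
N.~Littlestone, M.\,K.~Warmuth, The weighted majority algorithm, \emph{Information and Computation}, \textbf{108}(2), 212--261 (1994).

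\bibitem{andreev}
M.~Andreev, \emph{Busy beavers and Kolmogorov complexity}, arXiv:1703.05170 (2017).

\bibitem{bds}
L.~Bienvenu, D.~Desfontaines, A.~Shen, \emph{Generic algorithms for halting problem and optimal machines revisited}, arXiv:1505.00731 (2015).

\bibitem{zhao}
X.~Zhao, \emph{Some variants of function domination}, arXiv:2611.01420 (2026).

\end{thebibliography}

\end{document}
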